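# Differentiability of the closed convex hull of a function, and smooth convex insertion, in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the closed convex hull of a coercive, weakly lower semicontinuous, Fréchet differentiable function on a reflexive Banach space is of class $C^1$. No uniformity is required of the derivative, and the statement fails in every nonreflexive Banach space that carries such a function. More generally, let $m$ be a continuous convex minorant of a coercive weakly lower semicontinuous function $f$ on a reflexive space. A $C^1$ convex function can be inserted between $m$ and $f$ if and only if $m$ is Fréchet differentiable wherever it touches $f$. In any Banach space with a locally uniformly rotund dual norm, this criterion holds for arbitrary proper $f$, provided contact is taken with the closed convex hull of $f$. In these spaces we deduce a $C^1$ convex extension theorem for jets on arbitrary sets, and the extension of Fréchet differentiable norms from closed subspaces.

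**Key words.** Fenchel conjugate, Closed convex hull, Fréchet differentiability, Reflexivity, Convex extension.

**Mathematics Subject Classification (2020):** 26B25, 46B10, 46B20, 49J52.

## 1 Introduction

When a nonconvex function $f$ is treated by duality, the dual problem only sees its closed convex hull $\overline{\operatorname{co}}f$. Uniqueness and stability of dual solutions are then questions about the differentiability of this hull. In $\mathbb R^n$ the answer is known. After the work of Griewank and Rabier [14] and of Benoist and Hiriart-Urruty [7], Kirchheim and Kristensen [16] proved that $\overline{\operatorname{co}}f$ is $C^1$ whenever $f$ is differentiable and *coercive*, that is, $f(x)\to+\infty$ as $\|x\|\to\infty$. These proofs rest on Carathéodory's theorem. In infinite dimensions, the positive results on Fréchet differentiability that we know of assume a modulus of continuity for $f'$; see [2, 9, 12]. Some extra assumption is needed, since there are $C^\infty$ functions on $\ell_2$, bounded below, whose hull is not Gâteaux differentiable [13, Example II.5.6(a)].

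The problem of extending [7] led Correa and Hantoute [10, Corollary 6] to the formula

$$\partial f^*(x^*)=\mathrm N_{\operatorname{dom}f^*}(x^*)+\overline{\operatorname{co}}\left[(\partial f)^{-1}(x^*)\right].\tag{1}$$

It is valid when $f$ is weakly lower semicontinuous (lsc) and $f^*$ is finite and continuous at some point. Related representations are given in [11, 17]. Under these assumptions, (1) already settles the question of Gâteaux differentiability. Indeed, applied at the midpoint of two subgradients of $\overline{\operatorname{co}}f$ at $x$, it yields a point $z$ at which both are subgradients of $f$. Fréchet differentiability, however, involves infinitely many approximate subgradients at once, and the closure in (1) prevents the use of Carathéodory's argument.

We show that a whole sequence of approximate subgradients can be moved to a single point where the hull touches $f$. As a result, for a coercive weakly lsc function $f:X\to\mathbb R$ on a reflexive space,

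$$f\text{ is Fréchet differentiable}\ \Longrightarrow\ \overline{\operatorname{co}}f\in C^1(X)\tag{2}$$

(Theorem 5). The underlying result holds in locally convex spaces, for functions with weakly compact sublevel sets (Theorem 4). It needs no continuity of $f^*$. Among the Banach spaces where (2) is not vacuous, it characterizes the reflexive ones (Theorem 7).

Implication (2) is the case $m=\overline{\operatorname{co}}f$ of an insertion theorem (Theorem 6). Let $X$ be reflexive, let $f$ be proper, coercive and weakly lsc, and let $m\le f$ be continuous and convex. Then

$$\exists\,F\in C^1(X)\text{ convex},\ m\le F\le f\iff m\text{ is Fréchet differentiable at every point of }\{m=f\}.\tag{3}$$

With $\{m=\overline{\operatorname{co}}f\}$ in place of $\{m=f\}$, we prove (3) for every proper $f$, in every Banach space whose dual norm is locally uniformly rotund.

For these spaces we obtain a necessary and sufficient condition for a jet on an arbitrary set to have a $C^1$ convex extension (Corollary 9). Azagra and Mudarra solved this problem in $\mathbb R^n$ [4, 5] and for compact subsets of Hilbert spaces [6]. In the same spaces we extend Fréchet differentiable norms from closed subspaces (Corollary 10). The Gâteaux analogue fails in separable spaces, by an example of Zizler [13, Section II.8]. We know of no earlier proof of the Fréchet case.

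Section 2 collects notation and standard facts. Section 3 contains the two tools of the paper: the transfer of approximate subgradients and a regularization of the conjugate. Section 4 gives the main theorems, their corollaries, and two examples that delimit them.

## 2 Notation

Throughout, $X$ and $X^*$ are real Hausdorff locally convex spaces in duality, and $\theta$ is the null vector. When $X$ is a Banach space, $X^*$ is its norm dual and $B_X$ is its closed unit ball.

Functions take values in $\mathbb R\cup\{+\infty\}$ and are proper, that is, have nonempty domain. We write $\Gamma_0(X)$ for the lsc convex ones. The *conjugate* of $f$ is $f^*(x^*):=\sup_x\{\langle x^*,x\rangle-f(x)\}$. If $f$ has a continuous affine minorant, its *closed convex hull* $\overline{\operatorname{co}}f=f^{**}$ is the supremum of all such minorants. We set

$$e_f(x,x^*):=f(x)+f^*(x^*)-\langle x^*,x\rangle\ge0,\qquad \partial_\varepsilon f(x):=\{x^*\mid e_f(x,x^*)\le\varepsilon\},$$

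and $\partial f:=\partial_0f$. For $g\in\Gamma_0(X)$, $x\in\operatorname{dom}g$ and $\varepsilon>0$, the set $\partial_\varepsilon g(x)$ is nonempty. If $m\le f$, the *contact set* is

$$\mathrm C(m,f):=\{x\in X\mid m(x)=f(x)<+\infty\}.$$

We call $f$ *weakly inf-compact* if all its sublevel sets are weakly compact. On a reflexive space this means that $f$ is coercive and weakly lsc. For $x\in\operatorname{dom}f$ we write

$$\Delta f(x,h):=f(x+h)+f(x-h)-2f(x).$$

Let $X$ be a Banach space and $g\in\Gamma_0(X)$. We use the following standard facts [8, 18]. The function $g$ is continuous at every point $x$ of the algebraic interior of its domain, and the sets $\partial_\varepsilon g(x)$ are then bounded. At such a point:

- $g$ is Gâteaux differentiable if and only if $\Delta g(x,th)=o(t)$ for every $h$;
- $g$ is Fréchet differentiable if and only if $\Delta g(x,h)=o(\|h\|)$;
- (*Šmulyan's criterion*) $g$ is Fréchet differentiable if and only if every sequence $x_k^*\in\partial_{\varepsilon_k}g(x)$ with $\varepsilon_k\to0$ converges in norm. The limit is then $g'(x)$.

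A convex function that is Fréchet differentiable on an open set is $C^1$ there.

A Banach space has *property* (R) if it admits an equivalent norm whose dual norm is locally uniformly rotund. This means that $\|y_k^*\|\to\|x^*\|$ and $\|x^*+y_k^*\|\to2\|x^*\|$ imply $\|y_k^*-x^*\|\to0$. We always equip such a space with such a norm. Reflexive spaces and spaces with separable dual have (R) [13, Chapters II and VII].

## 3 Contact points and approximate subgradients

The finite-dimensional proofs of (2) perturb a contact point that carries positive weight in a convex decomposition of $x$. In infinite dimensions there may be no such point.

**Example 1** Let $K:=\{(2^{-j}t^j)_{j\ge1}\mid t\in[0,1]\}\subset\ell_2$ and $f:=d_K^2$. Since $K$ is compact, $f$ is coercive and weakly lsc, and (1) gives $\partial f^*(\theta)=\overline{\operatorname{co}}K$. A measure on $[0,1]$ is determined by its moments, so each point of $\overline{\operatorname{co}}K$ is the barycenter of exactly one probability on $K$. Hence the point corresponding to Lebesgue measure cannot be written as $\lambda z+(1-\lambda)x'$ with $z\in K$, $x'\in\overline{\operatorname{co}}K$ and $\lambda\in(0,1]$.

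We shall measure smoothness by one-sided estimates.

**Definition 1** *Let $B\subset X$ be nonempty and $x\in\operatorname{dom}f$. We say that $f$ is $B$-smooth at $x$ if*

$$\limsup_{t\to0^+}\ t^{-1}\sup_{h\in B}\Delta f(x,th)\le0,$$

*and $B$-smooth of order $p\in(1,2]$ at $x$ if*

$$\limsup_{t\to0^+}\ t^{-p}\sup_{h\in B}\Delta f(x,th)<+\infty.$$

Both properties pass from $f$ to a minorant $m$ at contact points, because

$$\Delta m(z,h)\le\Delta f(z,h)\quad\text{for all }z\in\mathrm C(m,f),\ h\in X.\tag{4}$$

On a Banach space, a function of $\Gamma_0(X)$ is $B_X$-smooth at $x$ exactly when it is finite near $x$ and Fréchet differentiable at $x$.

The next proposition is our substitute for Carathéodory's theorem.

**Proposition 1** *Let $f$ be weakly inf-compact, let $m\in\Gamma_0(X)$ satisfy $m\le f$, and let $x\in\mathrm C(m,\overline{\operatorname{co}}f)$. Let $(x_i^*)_{i\in I}\subset X^*$ and weights $c_i>0$ satisfy $\sum_ic_ie_m(x,x_i^*)<+\infty$. Then there is $z\in\mathrm C(m,f)$ such that*

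$$\partial m(x)\subset\partial m(z)\qquad\text{and}\qquad\sum_{i\in I}c_ie_m(z,x_i^*)<+\infty.$$

**Proof.** We first enlarge the family. We add, with weight $1$, an element of $\partial_{2^{-k}}m(x)$ for each $k\ge1$, and infinitely many copies of each element of $\partial m(x)$. The sum at $x$ stays finite, and now $\sum_ic_i=+\infty$.

Put $u:=\overline{\operatorname{co}}f$ and $\ell_i:=\langle x_i^*,\cdot\rangle-m^*(x_i^*)$. Then $\ell_i\le m\le u\le f$ and $u(x)-\ell_i(x)=e_m(x,x_i^*)$. Let

$$\alpha:=u(x)+\sum_{i\in I}c_ie_m(x,x_i^*).$$

For a finite set $J\subset I$, write $c_J:=\sum_{i\in J}c_i$, $\ell_J:=\sum_{i\in J}c_i\ell_i$, and

$$f_J:=f+\sum_{i\in J}c_i(f-\ell_i)=(1+c_J)f-\ell_J.$$

This function is weakly lsc and $f_J\ge f$, so it attains its infimum $\beta_J\in\mathbb R$. The affine function $(\beta_J+\ell_J)/(1+c_J)$ minorizes $f$, and hence $u$. Evaluating at $x$, we get

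$$\beta_J\le(1+c_J)u(x)-\ell_J(x)\le\alpha.$$

The sets $\{f_J\le\alpha\}$ are therefore nonempty and weakly compact, and they decrease as $J$ increases. A point $z$ common to all of them satisfies

$$f(z)+\sum_{i\in I}c_i\big[f(z)-m(z)+e_m(z,x_i^*)\big]\le\alpha.$$

Since $\sum_ic_i=+\infty$, this forces $f(z)=m(z)$, and it gives the required finite sum. Each $x^*\in\partial m(x)$ occurs infinitely often with weight $1$, so $e_m(z,x^*)=0$. ■

It follows that second differences at $x$ reappear, after a dilation, at one contact point.

**Proposition 2** *Let $f$, $m$ and $x$ be as in Proposition 1. Suppose that $\Delta m(x,h_k)>\varepsilon_k>0$ for all $k\ge1$. Then there is $z\in\mathrm C(m,f)$ such that*

$$\Delta m(z,k^2h_k)\ge\tfrac12k^2\varepsilon_k\quad\text{for all large }k.$$

**Proof.** Since $m=m^{**}$, for every $v\in\operatorname{dom}m$ we have

$$\Delta m(v,h)=\sup_{a^*,b^*\in\operatorname{dom}m^*}\big\{\langle a^*-b^*,h\rangle-e_m(v,a^*)-e_m(v,b^*)\big\}.\tag{5}$$

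Fix $k$. By (5) there are $a^*,b^*$ such that

$$A:=\langle a^*-b^*,h_k\rangle>\varepsilon_k+e_m(x,a^*)+e_m(x,b^*).$$

Put $\lambda:=\varepsilon_k/A\in(0,1)$, choose $v^*\in\partial_{\varepsilon_k}m(x)$, and set

$$a_k^*:=\lambda a^*+(1-\lambda)v^*,\qquad b_k^*:=\lambda b^*+(1-\lambda)v^*.$$

Then $\langle a_k^*-b_k^*,h_k\rangle=\varepsilon_k$. By the convexity of $e_m(x,\cdot)$, both $a_k^*$ and $b_k^*$ belong to $\partial_{2\varepsilon_k}m(x)$.

We apply Proposition 1 to all the $a_k^*$ and $b_k^*$, with weights $1/(k^2\varepsilon_k)$. It gives $z\in\mathrm C(m,f)$ with $e_m(z,a_k^*)+e_m(z,b_k^*)=o(k^2\varepsilon_k)$. By (5), $\Delta m(z,k^2h_k)\ge k^2\varepsilon_k-o(k^2\varepsilon_k)$. ■

Our second tool needs no compactness. It removes every singularity of $m$ that is not forced by contact with a given convex majorant. Averaging on the dual side to gain rotundity is an idea of Asplund [1]. Here the rotundity has to be added without leaving the interval between two given conjugates.

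**Proposition 3** *Let $X$ be a Banach space with property* (R). *Let $m:X\to\mathbb R$ be continuous and convex, and let $g\in\Gamma_0(X)$ satisfy $m\le g$. Then there is a continuous convex $F:X\to\mathbb R$ with $m\le F\le g$ which is Fréchet differentiable at every point outside $\mathrm C(m,g)$, and at every point of $\mathrm C(m,g)$ where $m$ is Fréchet differentiable.*

**Proof.** *Step 1: a reduction.* The function $\tilde g(x):=\inf_v\{g(v)+\frac12\|x-v\|^2\}-1$ is finite, continuous and convex, and $\tilde g\le g-1$. Replacing $m$ by $\max\{m,\tilde g\}$ changes neither $\mathrm C(m,g)$ nor the values of $m$ near that set. So we may assume that $m\ge\tilde g$, which gives

$$g^*\le m^*\le g^*+\tfrac12\|\cdot\|^2+1.\tag{6}$$

In particular, $g^*$ and $m^*$ have the same domain $Q$.

*Step 2: definition of $F$.* Choose $r>0$ and $c\in\mathbb R$ with $m\le c$ on $rB_X$. Then $m^*\ge r\|\cdot\|-c$, and so

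$$\rho:=r\sqrt{1+\|\cdot\|^2}-r-c-1\le m^*-1\quad\text{on }X^*.$$

The function $\rho$ is convex and weak$^*$ lsc. For every bounded sequence $(y_k^*)$,

$$\tfrac12\rho(x^*)+\tfrac12\rho(y_k^*)-\rho\big(\tfrac12(x^*+y_k^*)\big)\to0\ \Longrightarrow\ \|y_k^*-x^*\|\to0.\tag{7}$$

Indeed, $s\mapsto\sqrt{1+s^2}$ is strictly convex and strictly increasing on $\mathbb R_+$. The left-hand side therefore forces $\|y_k^*\|\to\|x^*\|$ and $\|x^*+y_k^*\|\to2\|x^*\|$.

For $j\ge1$ define

$$P_j:=(1-2^{-j})m^*+2^{-j}\rho,\qquad H_j:=\max\{g^*,P_j\},\qquad H:=\sum_{j\ge1}2^{-j}H_j.$$

Each $H_j$ is convex and weak$^*$ lsc, and $g^*\le H_j\le m^*$. Fix $x_0\in\operatorname{dom}g$. The $H_j$ have the common affine minorant $\langle\cdot,x_0\rangle-g(x_0)$. Hence $H$ is also convex and weak$^*$ lsc, and $g^*\le H\le m^*$.

Let $F$ be the conjugate of $H$ on $X$. Then $F^*=H$ and $m\le F\le g$. For some constant $C$,

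$$H\ge\tfrac12P_1+\tfrac12g^*\ge\tfrac14m^*+\tfrac12\langle\cdot,x_0\rangle-C.$$

Thus $F(x)\le\frac14m(4x-2x_0)+C$. So $F$ is finite everywhere, and hence continuous.

*Step 3: two observations.* Fix $x\in X$, $x^*\in\partial F(x)$, and $y_k^*\in\partial_{\varepsilon_k}F(x)$ with $\varepsilon_k\to0$. By Šmulyan's criterion, $F$ is Fréchet differentiable at $x$ if every such sequence converges to $x^*$. The sequence $(y_k^*)$ is bounded, and $H$ is bounded above on it. By (6), so are $g^*$, $m^*$ and the $P_j$.

For a convex function $A$ that is finite on $Q$, a point $y^*\in Q$ and $t\in[0,1]$, put

$$\delta_t(A;y^*):=(1-t)A(x^*)+tA(y^*)-A\big(x^*+t(y^*-x^*)\big)\ge0.$$

The function $H-\langle\cdot,x\rangle$ attains its minimum at $x^*$, and it is within $\varepsilon$ of this minimum on $\partial_\varepsilon F(x)$. So $\delta_t(H;y^*)\le\varepsilon$ on that set, and therefore

$$\delta_t(H_j;y^*)\le2^j\varepsilon\quad\text{for all }y^*\in\partial_\varepsilon F(x).\tag{8}$$

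Next, let $\{A_1,A_2\}=\{g^*,P_j\}$ with $A_1(x^*)<A_2(x^*)$. Let $(v_k^*)$ be a bounded sequence on which $A_1$ is bounded above. By the convexity of $A_1$ and the lower semicontinuity of $A_2$, there is $\tau\in(0,1]$ such that

$$A_1<A_2\quad\text{on all the segments }[x^*,\,x^*+\tau(v_k^*-x^*)].\tag{9}$$

*Step 4: the case $g^*(x^*)<m^*(x^*)$.* Choose $j$ with $g^*(x^*)<P_j(x^*)$. By (9) there is $\tau>0$ such that $H_j=P_j$ on $[x^*,z_k^*]$ for all $k$, where

$$z_k^*:=x^*+\tau(y_k^*-x^*)\in\partial_{\varepsilon_k}F(x).$$

By (8),

$$2^{-j}\delta_{1/2}(\rho;z_k^*)\le\delta_{1/2}(P_j;z_k^*)=\delta_{1/2}(H_j;z_k^*)\le2^j\varepsilon_k.$$

Now (7) gives $z_k^*\to x^*$, that is, $y_k^*\to x^*$. So $F$ is Fréchet differentiable at $x$.

*Step 5: the case $g^*(x^*)=m^*(x^*)$.* Here $H(x^*)=g^*(x^*)$, and $P_j(x^*)<g^*(x^*)$ for every $j$.

We first show that $x\in\mathrm C(m,g)$. Fix $y^*\in Q$ and $N\ge1$, and put $\Psi:=(1-2^{-N})g^*+2^{-N}m^*$. Apply (9) to the constant sequence $y^*$ and to $j=1,\dots,N$. It gives $t\in(0,1]$ such that $H_1,\dots,H_N$ all agree with $g^*$ at $y_t^*:=x^*+t(y^*-x^*)$. Hence $H(y_t^*)\le\Psi(y_t^*)$. Since $H(x^*)=\Psi(x^*)$,

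$$t\langle y^*-x^*,x\rangle\le H(y_t^*)-H(x^*)\le t\big(\Psi(y^*)-\Psi(x^*)\big).$$

Dividing by $t$ and letting $N\to\infty$, we obtain $x\in\partial g^*(x^*)$. Consequently

$$g(x)=\langle x^*,x\rangle-g^*(x^*)=\langle x^*,x\rangle-m^*(x^*)\le m(x).$$

Thus $m(x)=F(x)=g(x)$ and $x^*\in\partial m(x)$.

Now fix $j$. By (9) there is $\tau>0$ such that $H_j=g^*$ on $[x^*,x^*+\tau(y_k^*-x^*)]$ for all $k$. By (8),

$$\tau\,(H_j-g^*)(y_k^*)=\delta_\tau(H_j;y_k^*)-\delta_\tau(g^*;y_k^*)\le2^j\varepsilon_k.$$

On $Q$ we have $m^*-g^*\le(H_j-g^*)+2^{-j}(m^*-\rho)$, and $m^*-\rho$ is bounded on $(y_k^*)$. Letting first $k\to\infty$ and then $j\to\infty$, we get $(m^*-g^*)(y_k^*)\to0$. Therefore

$$e_m(x,y_k^*)\le e_F(x,y_k^*)+(m^*-g^*)(y_k^*)\to0.$$

If $m$ is Fréchet differentiable at $x$, Šmulyan's criterion gives $y_k^*\to m'(x)=x^*$. So $F$ is Fréchet differentiable at $x$ as well. ■

## 4 Differentiability of the closed convex hull and smooth insertion

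We begin in the locally convex setting.

**Theorem 4** *Let $f$ be weakly inf-compact, let $m\in\Gamma_0(X)$ satisfy $m\le f$, and let $B\subset X$ be nonempty. If $m$ is $B$-smooth at every point of $\mathrm C(m,f)$, then it is $B$-smooth at every point of $\mathrm C(m,\overline{\operatorname{co}}f)$.*

*In particular, if $f$ is $B$-smooth at every point of its domain, then $\overline{\operatorname{co}}f$ is $B$-smooth at every point of its own domain. Both assertions also hold for $B$-smoothness of order $p\in(1,2]$.*

**Proof.** Suppose that $m$ is not $B$-smooth at some $x\in\mathrm C(m,\overline{\operatorname{co}}f)$. Then there are $\eta>0$, $h_k\in B$ and $0<t_k\le k^{-3}$ with $\Delta m(x,t_kh_k)>\eta t_k$. Put $s_k:=k^2t_k$, so that $s_k\to0$. Proposition 2 gives $z\in\mathrm C(m,f)$ with $\Delta m(z,s_kh_k)\ge\frac12\eta s_k$ for large $k$. Thus $m$ is not $B$-smooth at $z$.

If $m$ is not $B$-smooth of order $p$ at $x$, we choose $h_k$ and $t_k\le k^{-3}$ with $\Delta m(x,t_kh_k)>k^{2p}t_k^p=s_k^p$. Proposition 2 now gives $\Delta m(z,s_kh_k)\ge\frac12k^2s_k^p$ for large $k$, so the same property fails at $z$.

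The assertions on $\overline{\operatorname{co}}f$ follow from (4) by taking $m=\overline{\operatorname{co}}f$. ■

**Theorem 5** *Let $X$ be a reflexive Banach space, let $f$ be coercive and weakly lsc with open domain, and put $u:=\overline{\operatorname{co}}f$.*

(i) *If $f$ is Fréchet differentiable on $\operatorname{dom}f$, then $\operatorname{dom}u$ is open and $u$ is $C^1$ on it.*

(ii) *If $f$ is Gâteaux differentiable on $\operatorname{dom}f$, then $\operatorname{dom}u$ is open and $u$ is Gâteaux differentiable on it.*

(iii) *If in* (i) *the derivative $f'$ is locally $\alpha$-Hölder, $0<\alpha\le1$, then for every $x\in\operatorname{dom}u$,*

$$\|u'(x')-u'(x)\|=O(\|x'-x\|^\alpha)\quad\text{as }x'\to x.$$

*Moreover, $u'$ is locally $\alpha$-Hölder on a dense open subset of $\operatorname{dom}u$.*

**Proof.** The function $f$ is weakly inf-compact. Statements (i) and (ii) follow from Theorem 4 and the facts of Section 2, with $B=B_X$ and with $B=\{h\}$, $h\in X$, respectively.

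For (iii), put $p:=1+\alpha$. By Theorem 4, $\operatorname{dom}u$ is the union of the relatively closed sets

$$A_j:=\{x\in\operatorname{dom}u\mid\Delta u(x,h)\le j\|h\|^p\text{ whenever }\|h\|\le1/j\}.$$

Let $x\in A_j$. The remainder $R(h):=u(x+h)-u(x)-\langle u'(x),h\rangle$ satisfies $0\le R(h)\le j\|h\|^p$ for $\|h\|\le1/j$. If $\|v\|=\|h\|\le1/(2j)$, then

$$\langle u'(x+h)-u'(x),v\rangle\le R(h+v)-R(h)\le2^pj\|h\|^p.$$

Hence $\|u'(x+h)-u'(x)\|\le2^pj\|h\|^\alpha$. This proves the pointwise estimate, and it shows that $u'$ is locally $\alpha$-Hölder on $\bigcup_j\operatorname{int}A_j$. This set is dense in $\operatorname{dom}u$ by Baire's theorem. ■

Combining the two tools of Section 3 gives the insertion theorem.

**Theorem 6** *Let $X$ be a Banach space with property* (R). *Let $m:X\to\mathbb R$ be continuous and convex, and let $f\ge m$ be any proper function. The following are equivalent:*

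(a) *there is a convex $F\in C^1(X)$ with $m\le F\le f$;*

(b) *$m$ is Fréchet differentiable at every point of $\mathrm C(m,\overline{\operatorname{co}}f)$.*

*If $f$ is weakly inf-compact, in particular if $X$ is reflexive and $f$ is coercive and weakly lsc, they are also equivalent to:*

(c) *$m$ is Fréchet differentiable at every point of $\mathrm C(m,f)$.*

**Proof.** If (a) holds, then $m\le F\le\overline{\operatorname{co}}f$. So $\mathrm C(m,\overline{\operatorname{co}}f)\subset\mathrm C(m,F)$, and (b) follows from (4). Proposition 3 with $g=\overline{\operatorname{co}}f$ shows that (b) implies (a). Since $\mathrm C(m,f)\subset\mathrm C(m,\overline{\operatorname{co}}f)$, (b) implies (c). For weakly inf-compact $f$, the converse is Theorem 4 with $B=B_X$. ■

For $f=m+\varepsilon$ the contact set is empty, and we recover the approximation theorem of [3] for functions defined on the whole space.

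The next result shows that reflexivity is the exact requirement in (2) and (3). It is a weakly lsc counterpart of the example in [13] mentioned in the introduction.

**Theorem 7** *Let $X$ be a nonreflexive Banach space on which there is a coercive, weakly lsc, Fréchet differentiable function $b:X\to\mathbb R$. Then there is a function $f:X\to(0,+\infty)$ with the same three properties whose closed convex hull is not Gâteaux differentiable at $\theta$. Moreover, there is a continuous convex $m<f$ such that no convex function between $m$ and $f$ is Gâteaux differentiable at $\theta$.*

**Proof.** Let $\chi:\mathbb R\to[0,1]$ be nondecreasing and $C^\infty$, equal to $0$ below $b(\theta)+1$ and to $1$ above $b(\theta)+2$. For $R$ large, $\beta(x):=\chi(b(Rx))$ is weakly lsc and Fréchet differentiable, vanishes near $\theta$, and equals $1$ when $\|x\|\ge1$. Put

$$q(x):=1+\sum_{j\ge1}\beta(x/j).$$

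On each bounded set only finitely many terms are nonzero. So $q$ is Fréchet differentiable and weakly lsc, and $q\ge\max\{1,\|\cdot\|\}$.

Fix $x^*\in X^*$ with $\|x^*\|=1$. Its kernel is not reflexive, so by Eberlein's theorem it contains a bounded sequence $(a_k)$ with no weak cluster point. This sequence is not totally bounded. After passing to a subsequence and rescaling, we may assume that the points $\pm a_k$ are at mutual distance at least $3$. Let $r_k:=2^{-k}$ and $B_k^\pm:=\pm a_k+r_kB_X$. Define

$$f(x):=\begin{cases}r_k+\beta\big((x\mp a_k)/r_k\big)\,(q(x)-r_k)&\text{if }x\in B_k^\pm,\\ q(x)&\text{otherwise.}\end{cases}$$

The first expression equals $q$ outside $B_k^\pm$. So $f$ is Fréchet differentiable and coercive, and $0<f\le q$.

We check that $f$ is weakly lsc. Its restriction to $B_k^\pm$ is weakly lsc, being a constant plus a product of nonnegative weakly lsc functions. The balls $B_k^\pm$ form a locally finite family for the weak topology, because $r_k\to0$ and $(a_k)$ has no weak cluster point. Hence each sublevel set

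$$\{f\le c\}=\{q\le c\}\cup\bigcup_{k,\pm}\big(B_k^\pm\cap\{f\le c\}\big)$$

is weakly closed.

On $B_k^\pm$ we have $|\langle x^*,\cdot\rangle|\le r_k\le f$, and elsewhere $|\langle x^*,\cdot\rangle|\le q=f$. On the other hand,

$$\overline{\operatorname{co}}f(\theta)\le\tfrac12\big(f(a_k)+f(-a_k)\big)=r_k\to0.$$

Put $m:=\frac12|\langle x^*,\cdot\rangle|<f$. Every convex function between $m$ and $f$, including $\overline{\operatorname{co}}f$, vanishes at $\theta$. It therefore has both $\frac12x^*$ and $-\frac12x^*$ as subgradients there. ■

We turn to consequences. The first is that the Lagrangian dual of a regular nonconvex problem is well posed, whatever the duality gap.

**Corollary 8** *Let $V$ and $X$ be reflexive Banach spaces. Let $J:V\to\mathbb R$ be coercive, weakly lsc and Fréchet differentiable. Let $A:V\to X$ be $C^1$ and weak-to-weak sequentially continuous, with $A'(v)$ surjective for every $v$, and assume that $\theta\in A(V)$. Then the dual function*

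$$d(x^*):=\inf_{v\in V}\{J(v)-\langle x^*,A(v)\rangle\}$$

*has a unique maximizer, and every maximizing sequence converges to it in norm.*

**Proof.** Let $f(x):=\inf\{J(v)\mid A(v)=x\}$, so that $d=-f^*$. The infimum is attained when it is finite. Hence $\{f\le c\}=A(\{J\le c\})$, which is weakly compact by the Eberlein–Šmulian theorem.

Let $z\in\operatorname{dom}f$, with minimizer $v$. The multiplier rule gives $z^*$ with $J'(v)=z^*\circ A'(v)$. For small $h$, Lyusternik's theorem gives $v_h$ with $A(v_h)=z+h$ and $\|v_h-v\|=O(\|h\|)$; see [15] for both facts. Thus

$$f(z+h)\le J(v_h)=f(z)+\langle z^*,h\rangle+o(\|h\|),$$

and $f$ is $B_X$-smooth at $z$. By Theorem 4, $\overline{\operatorname{co}}f$ is Fréchet differentiable at $\theta$. The $\varepsilon$-maximizers of $d$ form the set $\partial_\varepsilon(\overline{\operatorname{co}}f)(\theta)$, so Šmulyan's criterion concludes. ■

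Next, let $E\subset X$ be nonempty, $\varphi:E\to\mathbb R$ and $G:E\to X^*$. Put

$$\ell_a:=\varphi(a)+\langle G(a),\cdot-a\rangle,\qquad m:=\sup_{a\in E}\ell_a,$$

and let $f$ be equal to $\varphi$ on $E$ and to $+\infty$ elsewhere.

**Corollary 9** *Let $X$ be a Banach space with property* (R). *There is a convex $F\in C^1(X)$ with $F=\varphi$ and $F'=G$ on $E$ if and only if:*

(i) *$m$ is finite on $X$, and $m\le\varphi$ on $E$;*

(ii) *for every $x\in\mathrm C(m,\overline{\operatorname{co}}f)$ and every $(a_k)\subset E$ with $\ell_{a_k}(x)\to m(x)$, the sequence $(G(a_k))$ converges in norm.*

*It suffices to check* (ii) *at the points $x\in E$ if $E$ is weakly compact, or if $X$ is reflexive, $E$ is weakly closed and $f$ is coercive.*

**Proof.** A convex $F\in C^1(X)$ extends $(\varphi,G)$ exactly when $m\le F\le f$. So (i) is necessary. Assume (i), so that $m$ is continuous and $m=\varphi$ on $E$. By Theorem 6, it is enough to show that the condition in (ii) holds at a given $x$ if and only if $m$ is Fréchet differentiable at $x$.

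If $m$ is Fréchet differentiable at $x$, the condition follows from Šmulyan's criterion, since $e_m(x,G(a))\le m(x)-\ell_a(x)$.

Conversely, assume the condition. Interlacing sequences shows that all the limits equal one point $x^*$, which lies in $\partial m(x)$. Let $\theta\ne h_k\to\theta$, and choose $a_k\in E$ with $\ell_{a_k}(x+h_k)\ge m(x+h_k)-\|h_k\|^2$. The sequence $(G(a_k))$ is bounded because $m$ is bounded near $x$. Hence $\ell_{a_k}(x)\to m(x)$, and

$$0\le m(x+h_k)-m(x)-\langle x^*,h_k\rangle\le\langle G(a_k)-x^*,h_k\rangle+\|h_k\|^2=o(\|h_k\|).$$

In the two special cases, $f$ is the sum of $m$ and the indicator function of $E$, and it is weakly inf-compact. Since $\mathrm C(m,f)=E$, Theorem 6(c) applies. ■

**Corollary 10** *Let $Y$ be a closed subspace of a Banach space $X$ with property* (R).

(i) *A convex $\varphi\in C^1(Y)$ has a convex extension in $C^1(X)$ as soon as it has a continuous convex extension $\psi:X\to\mathbb R$.*

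(ii) *Every equivalent norm on $Y$ that is Fréchet differentiable off the origin extends to an equivalent norm on $X$ with the same property.*

**Proof.** (i) Let $D:=\varphi'(Y)\subset Y^*$. We construct a norm continuous map $S:D\to X^*$ such that, for every $v^*\in D$,

$$S(v^*)_{|Y}=v^*,\qquad\langle S(v^*),\cdot\rangle-\varphi^*(v^*)\le\psi+\|\cdot\|+1.\tag{10}$$

By the Bartle–Graves theorem [13, Chapter VII], the restriction map $X^*\to Y^*$ has a continuous right inverse $\sigma$ with $\sigma(\theta)=\theta$. Given $v_0^*=\varphi'(a_0)$, choose $x_0^*\in\partial\psi(a_0)$. Then $x_0^*$ restricts to $v_0^*$, and $\langle x_0^*,\cdot\rangle-\varphi^*(v_0^*)\le\psi$. The map $v^*\mapsto x_0^*+\sigma(v^*-v_0^*)$ therefore satisfies (10) on the neighborhood of $v_0^*$ where

$$\|\sigma(v^*-v_0^*)\|<1\quad\text{and}\quad\varphi^*(v^*)>\varphi^*(v_0^*)-1.$$

The conditions in (10) are convex in the value $S(v^*)$. So a partition of unity on the metric space $D$ yields $S$.

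We apply Corollary 9 with $E=Y$ and $G=S\circ\varphi'$. Here $\ell_a=\langle G(a),\cdot\rangle-\varphi^*(\varphi'(a))$, so its condition (i) follows from (10) and the convexity of $\varphi$. Moreover, $\overline{\operatorname{co}}f=f$ and the contact set is $Y$. If $x\in Y$ and $\ell_{a_k}(x)\to\varphi(x)$, Šmulyan's criterion in $Y$ gives $\varphi'(a_k)\to\varphi'(x)$. Hence $G(a_k)\to G(x)$, which is condition (ii).

(ii) Let $|\cdot|$ be the given norm. For $L$ large, the square of $x\mapsto\inf_{a\in Y}\{|a|+L\|x-a\|\}$ is a continuous convex extension of $|\cdot|^2$. By (i) there is a convex $C^1$ extension $F$. Put

$$\Phi(x):=\tfrac12\big(F(x)+F(-x)\big)+d_Y^2(x),\qquad U:=\{\Phi\le1\}.$$

The function $d_Y^2$ is $C^1$, because $(X/Y)^*=Y^\perp$ is locally uniformly rotund. So $\Phi$ is even, convex and $C^1$. It extends $|\cdot|^2$, and $\Phi\ge d_Y^2$.

Choose $r>0$ with $2rB_X\subset U$. Each $x\in U$ can be written as $x=a+v$ with $a\in Y$ and $\|v\|\le2$. Then

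$$\frac r{1+r}\,a=\frac r{1+r}\,x+\frac1{1+r}(-rv)\in U\cap Y.$$

Since $U\cap Y$ is the unit ball of $|\cdot|$, the set $U$ is bounded. Its Minkowski functional is thus an equivalent norm that extends $|\cdot|$. It is $C^1$ off the origin by the implicit function theorem, because $\langle\Phi'(x),x\rangle\ge\Phi(x)=1$ on the boundary of $U$. ■

We close with two examples in $\ell_2$, whose canonical basis is denoted by $(e_k)$. In $\mathbb R^n$, local Hölder continuity of the derivative passes to the hull of a coercive function [16]. The first example shows that in Theorem 5(iii) the dense open set cannot be replaced by the whole domain.

**Example 2** There is a coercive weakly lsc $f\in C^\infty(\ell_2)$ such that $(\overline{\operatorname{co}}f)'$ is not Hölder continuous, with any exponent, on any neighborhood of $\theta$.

**Proof.** Let $\varphi(t):=\sup_{j\ge1}\{t^2-(t-2^{-j})^2\}$. This function is convex and $1$-Lipschitz, and $0\le\varphi(t)\le t^2$. At $\tau_k:=3\cdot2^{-k-2}$ the terms $j=k$ and $j=k+1$ are both active, so

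$$\Delta\varphi(\tau_k,t)\ge2^{-k}t\quad\text{for }t\ge0.$$

For $k\ge2$ put $r_k:=2^{-k^2}$, $v_k:=\varphi(\tau_k)+r_k$ and $a_k^\pm:=\tau_ke_1\pm e_k$. Let $\chi:\mathbb R\to[0,1]$ be nondecreasing and $C^\infty$, with $\chi(0)=0$ and $\chi(1)=1$. Define

$$f(x):=v_k+\chi\big(\|x-a_k^\pm\|^2/r_k^2\big)\big(\|x\|^2-v_k\big)\quad\text{if }\|x-a_k^\pm\|\le r_k,$$

and $f(x):=\|x\|^2$ otherwise. These balls are uniformly separated, and $\|x\|^2\ge v_k$ on them. So $f$ is $C^\infty$ and coercive, $0\le f\le\|\cdot\|^2$, and $f$ is weakly lsc on each ball. Every weak neighborhood of $\theta$ contains all but finitely many of the balls, and $f(\theta)=0$. Hence the sublevel sets of $f$ are weakly closed.

Let $u:=\overline{\operatorname{co}}f$. Since $f(x)\ge\varphi(\langle e_1,x\rangle)$, the same bound holds for $u$. Also $u(\tau_ke_1)\le v_k$. For $t_k:=2^{k+2}r_k$ we obtain

$$\Delta u(\tau_ke_1,t_ke_1)\ge2^{-k}t_k-2r_k=2r_k.$$

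If $u'$ were $\alpha$-Hölder near $\theta$, the left-hand side would be $O(t_k^{1+\alpha})=o(r_k)$, a contradiction. ■

**Example 3** In the last assertion of Corollary 9, weak closedness of $E$ cannot be replaced by norm closedness, even when $E$ is bounded.

**Proof.** Let $E:=\{\pm k^{-1}e_1\pm e_k\mid k\ge2\}$, with all choices of signs. This set is closed and bounded. Put

$$\varphi(a):=|\langle e_1,a\rangle|,\qquad G(a):=\operatorname{sign}\langle e_1,a\rangle\,e_1.$$

Then $m=|\langle e_1,\cdot\rangle|$. So condition (i) holds, and condition (ii) holds at every point of $E$. However, $\overline{\operatorname{co}}f(\theta)=0=m(\theta)$, and $m$ is not differentiable at $\theta$. By Theorem 6, no $C^1$ convex extension exists. ■
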